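# WHEN IS LEARNING EVERY TASK AS EASY AS LEARNING ONE? A CLASSIFICATION OF REWARD CLASSES IN RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an agent facing a family $\mathcal T\times\mathcal R$ of MDPs, with dynamics from $\mathcal T$ and rewards from $\mathcal R$. We ask what the reward class alone says about the experience the agent needs, and answer for every class of bounded rewards. If $\mathcal R$ has finite *novelty dimension*, then for every $\mathcal T$ the whole family can be learned at a constant multiple of the cost of one task with a given reward. Otherwise there are dynamics of horizon $T$ for which each task takes $O(T)$ episodes and the family takes $2^{\Omega(T)}$. This happens even for thresholds on the line. If instead the dynamics are known, the worst-case number of episodes is infinite, exponential in $T$, linear in $T$, or bounded. No other rate occurs, and each case has a combinatorial characterization.

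## 1 INTRODUCTION

A lifelong learner meets many tasks in one world, and hopes that mastering a few will prepare it for the rest. Fraser & Létourneau (2022) proposed to study the limits of such transfer through a complexity measure for families $\mathcal T\times\mathcal R$. Following the semi-supervised analysis of Fraser (2016), they let the dynamics play the role of the marginal distribution and the reward that of the conditional. Their measure, uniform shattering, gives a sufficient condition for an inexperienced agent to fail. In supervised learning much more is known: fat shattering decides exactly which classes are learnable under all marginals (Alon et al., 1997). We prove the corresponding results for reinforcement learning (RL), with "all marginals" replaced by "all dynamics".

In RL this splits into two questions. First, how many rewarded episodes are needed when the dynamics are known, as after unlimited unrewarded experience? Second, suppose that the dynamics are unknown, but each task can be learned once its reward function is announced. Can the whole family then be learned at comparable cost? The answers depend on four dimensions of $\mathcal R$, defined in Section 2.3.

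| First dimension that is infinite | Example | Known dynamics | Unknown dynamics, each task easy |
|---|---|---|---|
| fat shattering | all functions | infinite | infinite |
| needle | one unknown goal | $2^T$, up to a factor $T$ | at least exponential |
| reversible novelty | monotone functions | $\Theta(T)$ | at least exponential |
| novelty | thresholds | $O(1)$ | at least exponential |
| none | one unknown hazard | $O(1)$ | constant times the cost of one task |

All entries are worst cases over the dynamics. We also determine the known-dynamics cost up to a polynomial for binary classes. For finite classes, we determine the worst overhead among subclasses up to logarithmic factors and the dependence on accuracy.

Earlier general results on learning rewards give sufficient conditions. The usual one is the eluder dimension (Russo & Van Roy, 2013), which Kong & Yang (2022) and Wang et al. (2023) use to bound reward queries. The star number (Hanneke & Yang, 2015), together with an entropy bound, also suffices in bandits (Foster et al., 2021). Li et al. (2022) relate these two dimensions through Ramsey's theorem. Neither can give a characterization, because neither distinguishes a goal from a hazard. One-sided patterns close to our novel sequences appear in the dissimilarity dimension of Brukhim et al. (2023) and the semi-ladders of Fabiański et al. (2019).

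For a fixed bandit class, learnability is characterized by fractional covers (Chen et al., 2024; Hanneke & Wang, 2025), but by no combinatorial dimension (Brukhim et al., 2025). Taking the worst case over dynamics is what makes a combinatorial answer possible here. Jia et al. (2023) take a similar worst case for policy classes. Learning all rewards has been compared with learning one in tabular and linear models (Jin et al., 2020; Zhang et al., 2020; Wagenmaker et al., 2022), and Wang et al. (2020) give an exponential separation under a linearity assumption on values. Our second question places no assumption on the form of the dynamics. To our knowledge, neither question has previously had a necessary and sufficient answer.

## 2 COMPLEXITY OF REWARD CLASSES: BOUNDING REGRET UNDER ARBITRARY DYNAMICS

### 2.1 Setting and notation

Let $X$ be a nonempty set of *outcomes* and $\mathcal R\subset[0,1]^X$ a nonempty reward class. We adjoin two outcomes $\mathbf 0$ and $\mathbf 1$, at which every $R$ equals $0$ and $1$ respectively. A *mixture* is a finitely supported distribution $\mu$ on outcomes, and $\mu(R)$ is the mean of $R$ under it. We write $\langle c\rangle$ for the mixture of $\mathbf 0$ and $\mathbf 1$ with mean $c$.

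Dynamics $\tau$ of horizon $T$ consist of a finite layered state space, two actions, an initial distribution and transition probabilities. The $T$-th action leads to one of finitely many outcomes. There is no bound on the number of states. In an episode of the MDP $(\tau,R)$, the agent sees the states and the outcome $x$, and receives a Bernoulli reward with mean $R(x)$. Any reward in $[0,1]$ can be converted to this form by a coin toss. A class $\mathcal T$ is any set of dynamics with a common horizon.

Policies may be randomized and history dependent. A policy $\pi$ induces a mixture $\mu_\pi$, the law of its outcome. If $\bar\mu$ is induced by uniformly random actions, then $\mu_\pi\le 2^T\bar\mu$ for all $\pi$.

Most of our hard instances are *menus*. A menu is a deterministic binary tree in which the $T$ actions select one of $2^T$ leaves. The outcome is drawn from a mixture attached to that leaf. Unspecified leaves give $\mathbf 0$.

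### 2.2 Expected return and regret

The expected return of $\pi$ is $\mu_\pi(R)$. Its regret is $V(R)-\mu_\pi(R)$, where $V(R)=\max_\pi\mu_\pi(R)$. For a family $\mathcal M$, let $N(\mathcal M,\epsilon)$ be the least number of episodes after which some agent returns a policy of expected regret at most $\epsilon$ on every member of $\mathcal M$. The two costs of interest are

$$N_{\mathcal R}(T,\epsilon)=\sup_{\tau\text{ of horizon }T}N(\{\tau\}\times\mathcal R,\epsilon)
\qquad\text{and}\qquad N(\mathcal T\times\mathcal R,\epsilon).$$

We compare the second with the single-task cost

$$n_{\mathcal T}(\delta)=\sup_{R\in\mathcal R}N(\mathcal T\times\{R\},\delta).$$

**Remark 1.** A single reward per episode is only a convenience. For the $T$-step average return, let $\mu_\pi$ be the law of the state at a uniformly random time. Our upper bounds then apply unchanged, with $|A|^T$ in place of $2^T$ for a general action set $A$. For the lower bounds, repeat the final outcome and its reward for $T$ more steps. This doubles the horizon and halves the regret.

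### 2.3 Novelty, needles and peaks

Fix $\alpha\in(0,1]$. Recall that $\mathrm{fat}_\alpha$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and levels $c_1,\dots,c_n$ with this property: for each $u\in\{\pm1\}^n$, some $R\in\mathcal R$ has $u_j(R(x_j)-c_j)\ge\alpha$ for all $j$.

**Definition 1.** A sequence $R_1,\dots,R_n$ in $\mathcal R$ is

1. *$\alpha$-novel* if there are points $x_j$ with $R_j(x_j)\ge R_i(x_j)+\alpha$ for all $i<j$;
2. *reversibly $\alpha$-novel* if both it and its reverse are $\alpha$-novel;
3. an *$\alpha$-needle family* if there are points $x_j$ and levels $c_j\in[0,1]$ with
$$R_j(x_j)\ge c_j+\alpha\quad\text{and}\quad\sum_{i\ne j}|R_i(x_j)-c_j|\le\alpha/4\qquad\text{for all }j;$$
4. an *$\alpha$-peak family* if there are mixtures $\mu_j$ with $\mu_j(R_j)\ge\mu_j(R_i)+\alpha$ for all $i\ne j$.

The suprema of the lengths of such sequences are $\mathrm{nov}_\alpha$, $\mathrm{rev}_\alpha$, $\mathrm{ndl}_\alpha$ and $\mathrm{pk}_\alpha$. A dimension is called *finite* if it is finite for every $\alpha$. A sequence is *$\alpha$-novel for mixtures* if condition 1 holds with mixtures in place of points.

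**Remark 2.** In a novel sequence, each task values some outcome more than all earlier tasks did. The sign patterns with a single $+1$ show that $\mathrm{fat}_\alpha\le\mathrm{nov}_\alpha$.

**Remark 3.** We use two published facts about classes with finite $\mathrm{fat}$. First, for all $\zeta,\beta>0$ there is a sample size beyond which, under any distribution, the empirical means of all members are $\zeta$-accurate with probability $1-\beta$ (Alon et al., 1997). Second, the dual class $\{R\mapsto R(x):x\in X\}$ also has finite $\mathrm{fat}$ (Kleer & Simon, 2023).

**Lemma 1.**

*(i) A sequence of length at least $(4/\alpha)^k$ that is $\alpha$-novel for mixtures has an $(\alpha/2)$-novel subsequence of length $k+1$.*

*(ii) $\mathrm{rev}$ is finite if and only if $\mathrm{pk}$ is finite.*

*(iii) Suppose $\mathrm{nov}$ is infinite and $\mathrm{ndl}$ is finite. Then there are numbers $\ell<h$ such that, for all $n$ and $\eta>0$, there is a sequence $(R_i,x_i)_{i\le n}$ with $R_i(x_j)$ within $\eta$ of $h$ for $j\ge i$, and within $\eta$ of $\ell$ for $j<i$. We call such a sequence a ladder.*

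*Proof.* (i) Let $I$ be a set of at least two indices, with largest element $j$. Averaging the inequalities for $\mu_j$ gives a point $x_j$ at which $R_j(x_j)-R_i(x_j)$ has average at least $\alpha$ over $i\in I\setminus\{j\}$. These differences are at most $1$, so at least an $\alpha/2$ fraction of them are at least $\alpha/2$. Select $j$ and replace $I$ by those indices, of which there are at least $\alpha|I|/4$. Starting from all indices, do this $k$ times, then select any remaining index.

For the other parts we use a consequence of Ramsey's theorem. Given arbitrarily large square matrices with entries in a compact cube, there are values $a_-,b,a_+$ with the following property. For all $n$ and $\eta$, some principal $n\times n$ submatrix has its $(i,j)$ entry within $\eta$ of $a_-$, $b$ or $a_+$, according as $i<j$, $i=j$ or $i>j$. To see this, colour pairs of indices by their rounded entries, apply Ramsey's theorem, and take a convergent subsequence of the resulting triples.

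(ii) A peak family is novel for mixtures in every order. Applying (i) to it, and again to the reverse of the resulting subsequence, shows that $\mathrm{pk}_\alpha=\infty$ implies $\mathrm{rev}_{\alpha/2}=\infty$.

Conversely, let $\mathrm{rev}_\alpha=\infty$, with witnesses $x_j$ for the forward order and $y_j$ for the reverse order. Apply the Ramsey statement to the entries $(R_i(x_j),R_i(y_j))$. We obtain values $a_-,b,a_+$ for the first coordinate and $a'_-,b',a'_+$ for the second, with $b\ge a_-+\alpha$ and $b'\ge a'_++\alpha$.

If $a_+\le b-\alpha/2$, the point masses at the $x_j$ witness arbitrarily large $(\alpha/5)$-peak families. If $a'_-\le b'-\alpha/2$, the $y_j$ do. Otherwise $a_+>a_-+\alpha/2$ and $a'_->a'_++\alpha/2$. Let $\mu_j$ be the average of the point masses at $x_{3j-1}$ and $y_{3j+1}$. Up to an error $\eta$, the value $\mu_j(R_{3i})$ is

$$\tfrac12(a_-+a'_-)\ \text{ if }i<j,\qquad \tfrac12(a_++a'_-)\ \text{ if }i=j,\qquad \tfrac12(a_++a'_+)\ \text{ if }i>j.$$

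The middle value exceeds the others by more than $\alpha/4$. So again $\mathrm{pk}_{\alpha/5}=\infty$.

(iii) Apply the Ramsey statement to $R_i(x_j)$ along $\alpha$-novel sequences, so that $b\ge a_-+\alpha$. If $a_-=a_+$, taking $c_j=a_-$ and $\eta=\alpha/(8n)$ gives $\mathrm{ndl}_{\alpha/2}=\infty$. Hence $a_-\ne a_+$. The pairs $(R_{2i-1},x_{2i})$ form a ladder if $a_->a_+$. If $a_-<a_+$, reverse the sequence first. ∎

### 2.4 Regret bounds with known dynamics

**Theorem 1.** *For every reward class $\mathcal R$ and every sufficiently small fixed $\epsilon>0$, the first case that applies gives the growth of $N_{\mathcal R}(T,\epsilon)$ in $T$.*

1. *If $\mathrm{fat}$ is infinite, then $N_{\mathcal R}(T,\epsilon)=\infty$ for all $T$.*
2. *If $\mathrm{ndl}$ is infinite, then $N_{\mathcal R}(T,\epsilon)$ is $\Omega(2^T)$ and $O(T2^T)$.*
3. *If $\mathrm{rev}$ is infinite, then $N_{\mathcal R}(T,\epsilon)=\Theta(T)$.*
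4. *Otherwise $N_{\mathcal R}(T,\epsilon)=O(1)$.*

*Moreover, let $\mathcal R$ be $\{0,1\}$-valued with VC dimension $d$, and put*

$$D_\alpha=d+\min(\mathrm{ndl}_\alpha,2^T)+\min(\log_2\mathrm{pk}_\alpha,T).$$

*Then, for all $T$, all $\epsilon\le1/20$ and a universal constant $C$,*

$$D_{10\epsilon}/6-1\ \le\ N_{\mathcal R}(T,\epsilon)\ \le\ \big((D_{\epsilon/10}+1)/\epsilon\big)^C.$$

*Proof.* **Step 1: lower bounds.** We show that, for $\epsilon\le\alpha/10$,

$$N_{\mathcal R}(T,\epsilon)\ge\max\Big\{\tfrac12\mathrm{fat}_\alpha,\ \ \tfrac12\min(\mathrm{ndl}_\alpha,2^T)-1,\ \ \min(\log_2\mathrm{pk}_\alpha,T)-1\Big\}.\tag{1}$$

Consider an agent with $N$ episodes. Once we fix the random seeds of the agent, the dynamics and the returned policy, the behaviour of that policy is a function of the $N$ reward bits.

*Shattering.* Given $n$ shattered points, start in a uniformly random state $j\le n$. Let the last action choose between $x_j$ and $\langle c_j\rangle$. Draw the sign pattern uniformly. The choices of the returned policy carry at most $N$ bits of information about it. If $N\le n/2$, Fano's inequality shows that the expected fraction of wrong choices has binary entropy at least $1/2$, and so is at least $0.11$. The expected regret is at least $0.11\alpha$.

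*Needles.* Given a needle family of size $n\le2^T$, attach to leaf $j$ the equal mixture of $x_j$ and $\langle1-c_j\rangle$. Under $R_i$, leaf $i$ is better than every other leaf by at least $3\alpha/8$. Consider a reference run in which the reward at $x_j$ has mean $c_j$. Let $m_j$ be its expected number of visits to leaf $j$. The run under $R_i$ can be coupled to it so that they differ with probability at most $\frac12\sum_jm_j|R_i(x_j)-c_j|$. These bounds sum over $i$ to at most $N$. For uniform $i$, the returned policy therefore selects leaf $i$ with probability at most $(N+1)/n$. If $N+1\le n/2$, the expected regret is at least $3\alpha/16$.

*Peaks.* Given a peak family of size $n\le2^T$, attach to leaf $j$ the mixture

$$\nu_j=\tfrac12\mu_j+\tfrac12\langle1-\mu_j(R_j)\rangle.\tag{2}$$

Then $\nu_j(R_j)=1/2$, and $\nu_j(R_i)\le(1-\alpha)/2$ for $i\ne j$. With the seeds fixed, at most $2^N$ leaves can be selected. If $2^N\le n/2$, the expected regret for uniform $i$ is at least $\alpha/4$. This proves (1).

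From now on, assume that $\mathrm{fat}$ is finite and put $\alpha=\epsilon/10$.

**Step 2: a small cover.** For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Given a mixture $\bar\mu$ and $K\ge2$, there is $\mathcal F\subset\mathcal R$ with $\ln|\mathcal F|\le C_\eta\ln K$ such that every $R\in\mathcal R$ has a $g\in\mathcal F$ with

$$\mu\big((R-g)^2\big)\le2\eta^2\qquad\text{for all mixtures }\mu\le K\bar\mu.\tag{3}$$

We use the compression argument of Moran & Yehudayoff (2016), extended to real values by Hanneke et al. (2019). Let $Y$ be a set of $m$ points and let $\zeta=\eta/8$. By Remark 3 there is $k$ such that every distribution on $Y$ is approximated within $\zeta$, on all of $\mathcal R$, by an average over $k$ points. Split $[0,1]$ into $\lceil1/\zeta\rceil$ equal intervals. For each list of $2k$ points of $Y$ and $2k$ intervals, choose a member of $\mathcal R$ whose values at those points lie in those intervals, if there is one. The resulting set $G$ has size at most $(m\lceil1/\zeta\rceil)^{2k}$.

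Fix $R$ and a signed measure $\lambda$ on $Y$ with $\|\lambda\|_1\le1$. Approximate its normalized positive and negative parts by $k$ points each. Some $g\in G$ is within $\zeta$ of $R$ at these points, so $|\lambda(R-g)|\le3\zeta$. By convex separation, $R$ is within $3\zeta$ of the convex hull of $G$ in the supremum norm on $Y$. By Remark 3 for the dual class, it is within $4\zeta=\eta/2$ of an average of $k'$ members of $G$, where $k'$ does not depend on $Y$. Thus a subset of $\mathcal R$ with pairwise distances above $\eta$ on $Y$ has size at most $|G|^{k'}\le(2m)^{C'}$, where $C'$ depends only on $\mathcal R$ and $\eta$.

Now take a finite $\mathcal F\subset\mathcal R$ whose distinct members satisfy $\bar\mu(|g-g'|>\eta)>\eta^2/K$. If $|\mathcal F|\ge2$, a sample of $m=\lceil2K\eta^{-2}\ln|\mathcal F|\rceil$ points from $\bar\mu$ separates all pairs with positive probability. So $|\mathcal F|\le(2m)^{C'}$, which gives $\ln|\mathcal F|\le C_\eta\ln K$. A maximal such $\mathcal F$ satisfies (3).

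For binary classes, a $\theta$-separated set in $L_1(\bar\mu)$ has size at most $e(d+1)(2e/\theta)^d$ (Haussler, 1995). In that case $\ln|\mathcal F|=O((d+1)\ln(K/\eta))$.

**Step 3: the exponential upper bound.** Take $\eta=\alpha$, $K=2^T$, and $\bar\mu$ induced by random actions. For each $g\in\mathcal F$, let $\pi_g$ be optimal for $g$. By (3), one of these policies has regret at most $4\alpha$.

A random-action episode with outcome $x$ and reward $r$ gives the unbiased estimate $r\mu_\pi(x)/\bar\mu(x)$ of $\mu_\pi(R)$. Its range and second moment are at most $K$. By Bernstein's inequality, $O(K\alpha^{-2}\ln(|\mathcal F|/\alpha))$ episodes estimate the returns of all the $\pi_g$ within $\alpha$, with probability $1-\alpha$. The empirically best one has expected regret at most $7\alpha$.

**Step 4: exploring when there are few needles.** Suppose $n=\mathrm{ndl}_\alpha+1$ is finite, and put $\gamma=256n^2/\alpha^3$. Let $f$ be a convex combination of members of $\mathcal R$. Let $(R,x)$ be a finitely supported random pair, with independent copy $(R',x')$. We claim that

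$$\mathbb E[R(x)-f(x)]\le2\alpha+\gamma\Delta,\qquad\text{where }\Delta=\mathbb E\big[(R(x')-f(x'))^2\big].\tag{4}$$

Let $p$ be the probability that $R(x)\ge f(x)+\alpha$. The left side is at most $\alpha+p$, so assume $p>\alpha$. Draw $2n$ independent pairs $(R_j,x_j)$ conditioned on this event, and let $\theta=\mathbb E|R_1(x_2)-f(x_2)|$. If $\theta\le\alpha/(16n)$, then by Markov's inequality each $j$ satisfies $\sum_{i\ne j}|R_i(x_j)-f(x_j)|\le\alpha/4$ with probability at least $1/2$. Some draw then contains $n$ such indices, and they form a needle family, which is impossible. Hence $\Delta\ge p^2\theta^2\ge p/\gamma$, proving (4).

We turn (4) into an agent by the estimation-to-decisions method of Foster et al. (2021). Let $\Pi$ be a finite set of policies with $\mu_\pi\le K\bar\mu$ for some mixture $\bar\mu$. Let $\pi_R$ be best in $\Pi$ for $R$, with return $V_\Pi(R)$. Draw $R$ and $R'$ independently from any finitely supported prior. Applying (4) with $x\sim\mu_{\pi_R}$ gives

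$$\mathbb E[V_\Pi(R)-\mu_{\pi_{R'}}(R)]=\mathbb E\,\mu_{\pi_R}(R-f)+\mathbb E\,\mu_{\pi_{R'}}(f-R)\le2\alpha+\gamma\Delta+\sqrt\Delta\le3\alpha+2\gamma\Delta.$$

By the minimax theorem there is a distribution $q_f$ on $\Pi$ such that, for all $R\in\mathcal R$,

$$\mathbb E_{\pi\sim q_f}[V_\Pi(R)-\mu_\pi(R)]\le3\alpha+2\gamma\,\mathbb E_{\pi\sim q_f}\,\mu_\pi\big((R-f)^2\big).\tag{5}$$

Take $\mathcal F$ from Step 2 with $\eta^2=\alpha/(4\gamma)$. In episode $k$, play $\pi_k\sim q_{f_k}$, where $f_k$ is the exponentially weighted average of $\mathcal F$ under square loss with rate $1/2$. The total square loss of these predictions exceeds that of any $g\in\mathcal F$ by at most $2\ln|\mathcal F|$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Taking expectations and using (3),

$$\sum_{k\le N}\mathbb E\,\mu_{\pi_k}\big((R-f_k)^2\big)\le2\ln|\mathcal F|+2N\eta^2.$$

By (5), a uniformly chosen $\pi_k$ is within $5\alpha$ of $V_\Pi(R)$ in expectation once $N\ge1$ and

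$$N\ge4\gamma\ln|\mathcal F|/\alpha.\tag{6}$$

With $\Pi$ the set of all deterministic Markov policies and $K=2^T$, this is $O(T)$ episodes.

**Step 5: removing the horizon when there are few peaks.** Suppose $n=\mathrm{pk}_\alpha+1$ is finite, and put $B=\lceil1/\alpha\rceil n^2$. Call a policy *good* for $R$ if its regret is at most $2\alpha$. We claim that under every finitely supported prior on $\mathcal R$, some deterministic Markov policy is good with probability at least $1/B$.

Condition the prior on $V(R)$ lying in an interval of length $\alpha$ that has probability at least $1/\lceil1/\alpha\rceil$. If the claim fails, every such policy is good with conditional probability below $1/n^2$. Draw $R_1,\dots,R_n$ independently from the conditioned prior, with optimal policies $\pi_j$. With positive probability, no $\pi_j$ is good for any $R_i$ with $i\ne j$. Then

$$\mu_{\pi_j}(R_i)<V(R_i)-2\alpha\le\mu_{\pi_j}(R_j)-\alpha\qquad(i\ne j).$$

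This is a peak family of size $n$, a contradiction.

By the minimax theorem, one distribution on policies gives probability at least $1/B$ to the good policies of every $R$. Draw $K=\lceil B\ln(1/\alpha)\rceil$ policies from it. With probability at least $1-\alpha$, one is good for the true reward. Apply Step 4 to these policies, with $\bar\mu$ the average of their mixtures. The expected regret is at most $8\alpha$, and (6) no longer depends on $T$.

The four cases now follow from (1), Steps 3–5 and Lemma 1(ii). For binary classes, $\mathrm{fat}_\alpha=d$ when $\alpha\le1/2$, so (1) gives the stated lower bound. For the upper bound, use Step 3 if $\mathrm{ndl}_\alpha\ge2^T$. Otherwise use (6) with the smaller of the two choices of $K$. In both cases Haussler's bound makes the cost polynomial in $D_\alpha+1$ and $1/\alpha$. ∎

### 2.5 Regret bounds with unknown dynamics

We now come to the main result. The class $\mathcal T$ is arbitrary. In particular, we do not assume that the dynamics can be estimated, or that any reward outside $\mathcal R$ can be optimized. This rules out the use of exploration bonuses.

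**Theorem 2.** *Let $\mathcal R$ be any reward class.*

*(a) Suppose $\mathrm{nov}$ is finite. For each $\epsilon\in(0,1)$ there is $C=C(\mathcal R,\epsilon)$ such that, for every $\mathcal T$ of any horizon and every $\delta\ge0$,*

$$N(\mathcal T\times\mathcal R,\ \delta+\epsilon)\le C\,\big(n_{\mathcal T}(\delta)+1\big).$$

*The agent first uses unrewarded episodes to build a library of at most $C$ policies. With probability at least $1-\epsilon$, the library contains a policy of regret at most $\delta+\epsilon$ for every $R\in\mathcal R$ simultaneously. The agent then uses at most $C$ rewarded episodes.*

*(b) Suppose $\mathrm{nov}$ is infinite. There are $\epsilon_0>0$ and constants $C(\delta)$ such that, for every $T$, some class $\mathcal T$ of horizon $T$ satisfies*

$$n_{\mathcal T}(\delta)\le C(\delta)\,T\ \text{ for all }\delta>0,\qquad\text{but}\qquad N(\mathcal T\times\mathcal R,\epsilon_0)\ge\tfrac13\,2^{T/2}-2.$$

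If $\mathrm{fat}$ and $\mathrm{ndl}$ are finite, Theorem 1 shows that each $\{\tau\}\times\mathcal R$ in (b) also takes only $O(T)$ episodes. Each factor is then easy to learn given the other, while their product is exponentially hard.

*Proof of (a).* Put $\alpha=\epsilon/10$, and assume $n=n_{\mathcal T}(\delta)$ is finite. To *practise* a reward $R\in\mathcal R$, the agent does the following:

- It runs the learner for $\mathcal T\times\{R\}$ independently $m$ times, simulating the rewards from $R$.
- It forms the uniform mixture $\pi$ of the returned policies.
- It runs $\pi$ for $m$ episodes and records the empirical distribution $\hat\mu$ of outcomes.

This costs at most $m(n+1)$ unrewarded episodes. The practice *succeeds* if

$$\mu_\pi(R)\ge V(R)-\delta-\alpha\qquad\text{and}\qquad\sup_{R'\in\mathcal R}|\hat\mu(R')-\mu_\pi(R')|\le\alpha.\tag{7}$$

By Hoeffding's inequality and Remarks 2 and 3, the failure probability is at most $\beta$ for some $m$ that depends only on $\mathcal R$, $\alpha$ and $\beta$.

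Start the library by practising an arbitrary reward and storing $(\pi,\hat\mu)$. Let $U(R)$ denote the maximum of $\hat\mu(R)$ over the current library. Split $[0,1]$ into $\lceil1/\alpha\rceil$ equal intervals, and repeat the following round.

1. Partition $\mathcal R$ into slices according to the interval containing $U(R)$.
2. In each slice, choose a sequence that is $\alpha$-novel for mixtures and cannot be extended within the slice. Practise all members of these sequences.
3. If the practice of some member $R'$ returns $\hat\mu$ with $\hat\mu(R')\ge U(R')+2\alpha$, store one such result and begin a new round. Otherwise stop.

Put $K=\lceil1/\alpha\rceil(4/\alpha)^{\mathrm{nov}_{\alpha/2}}$. By Lemma 1(i), the sequences in step 2 exist, and each round has at most $K$ practices.

We next bound the size of the library. Let $(R_k,\hat\mu_k)$ be the stored results in order, and put $v_k=\hat\mu_k(R_k)$. If $j<k$ and $v_j,v_k$ lie in the same interval, then

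$$\hat\mu_j(R_j)\ge v_k-\alpha\ge\hat\mu_j(R_k)+\alpha.$$

So the stored rewards with values in one interval, read backwards, are $\alpha$-novel for mixtures. The library therefore has at most $K$ members, and there are at most $K^2+1$ practices in all. Choose $\beta=\alpha/(K^2+1)$, so that all of them succeed with probability at least $1-\alpha$.

Suppose they do, and consider the last round. Fix any $R\in\mathcal R$, and let $\mu^*$ be induced by an optimal policy for $R$. The sequence in the slice of $R$ cannot be extended by $R$, so it has a member $R'$ with $\mu^*(R')>\mu^*(R)-\alpha$. Let $\hat\mu$ be the result of practising $R'$. By (7) and the stopping rule,

$$V(R)\le V(R')+\alpha\le\hat\mu(R')+\delta+3\alpha\le U(R')+\delta+5\alpha\le U(R)+\delta+6\alpha.$$

Hence some policy in the library has regret at most $\delta+7\alpha$ for $R$.

Finally, run each library policy for $O(\alpha^{-2}\ln(K/\alpha))$ rewarded episodes and return the empirically best. This loses at most $\alpha$ in expectation. The total expected regret is at most $\delta+9\alpha$.

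*Proof of (b).* If $\mathrm{fat}$ or $\mathrm{ndl}$ is infinite, take $\mathcal T=\{\tau\}$ with $\tau$ from Step 1 of Theorem 1. Then $n_{\mathcal T}(\delta)=0$, and the lower bound holds. So assume both are finite, and take $\ell<h$ from Lemma 1(iii).

We will hide a linked list in a menu, with its entries sorted along a ladder. Finding the first entry above a given point will be easy, while finding the last entry will be hard. Put $Q=2^T$ and $M=\lfloor\sqrt Q/3\rfloor$. We may assume $M\ge2$, since otherwise the lower bound is trivial. Put $\eta=(h-\ell)/(20M)$.

**Step 1: a ladder along which every reward is simple.** Fix $\delta\in(0,1]$ and let $k=\mathrm{fat}_{\delta/4}+1$. Call the multiples of $\delta/2$ in $[0,1]$ *levels*. For each increasing $k$-tuple of ladder points and each level $c$, some sign pattern is realized by no member of $\mathcal R$ with margin $\delta/4$ about $c$. By Ramsey's theorem for $k$-tuples, there are arbitrarily long sub-ladders on which this missing pattern depends only on $c$.

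Given $R\in\mathcal R$, cut such a sub-ladder greedily into maximal intervals on which $R$ varies by at most $\delta$. Each interval except the last, together with the next point, contains two points where $R$ lies on opposite sides of some level with margin $\delta/4$. The odd-numbered extended intervals are disjoint. If $k$ of them used the same level, choosing one point from each would realize the missing pattern. There are at most $3/\delta$ levels, so the number of intervals is at most

$$J(\delta)=6\,\mathrm{fat}_{\delta/4}/\delta+1.$$

This is a real-valued form of the bounded-alternation argument from model theory (see Simon, 2015).

Passing to sub-ladders repeatedly, we obtain this bound for all of $\delta=1,\frac12,\dots,2^{-T}$ on one ladder of accuracy $\eta$, of any desired length. Index it by the words of lengths $1,\dots,M$ over $\{1,\dots,Q\}$. Order the words lexicographically, with a prefix before its extensions. Then $R_u(x_v)$ is within $\eta$ of $h$ if $v\ge u$, and within $\eta$ of $\ell$ otherwise. In particular, the points $x_v$ are distinct.

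**Step 2: the dynamics.** Let $w=(w_1,\dots,w_M)$, where $w_1,\dots,w_{M-1}$ are distinct elements of $\{2,\dots,Q\}$ and $w_M=1$. For any word $u$, write $u|j$ for its prefix of length $j$, and set $u_0=1$. In the menu $\tau_w$, leaf $w_{j-1}$ gives the outcome $x_{w|j}$, for $j=1,\dots,M$. Each of these leaves except the last thus reveals the address of the next. Let $\mathcal T$ consist of all the $\tau_w$.

**Step 3: each task is easy.** The *successor* of a word $u$ is the least prefix of $w$ that is at least $u$, if there is one. An agent can visit its leaf within $T+1$ episodes, as follows.

The word $u|j$ is a prefix of $w$ exactly when leaf $u_{j-1}$ gives $x_{u|j}$. Binary search therefore finds the length $j$ of the longest common prefix of $u$ and $w$ in at most $T$ episodes. If $u$ is a prefix of $w$, it is its own successor. Otherwise, the prefixes of $w$ of length at most $j$ precede $u$, and all longer prefixes lie on one side of $u$. The successor, if it exists, is then $w|(j+1)$, at the known leaf $u_j$.

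Now let any $R\in\mathcal R$ be given, and let $\delta$ be one of the scales in Step 1. Search for the successor of the first word of each of the intervals for $R$. Return the visited leaf whose outcome has the largest value of $R$. The best prefix of $w$ lies in some interval, and the successor of that interval's first word lies in it too. So the regret is at most $\delta$, after at most $J(\delta)(T+1)$ episodes.

For other $\delta\ge2^{-T}$, round down to one of these scales. For $\delta<2^{-T}$, visit all $2^T<1/\delta$ leaves. This proves $n_{\mathcal T}(\delta)\le C(\delta)T$.

**Step 4: the family is hard.** Draw $w$ uniformly and consider the MDP $(\tau_w,R_w)$. Leaf $w_{M-1}$ has value at least $h-\eta$, and every other leaf has value at most $\ell+\eta$. Take an agent with at most $M-2$ episodes, and count one run of its returned policy as a further visit.

Replace the reward means by exactly $h$ at $x_w$ and exactly $\ell$ at the proper prefixes. This changes the law of the interaction by at most $M\eta\le1/20$ in total variation. After this change, rewards reveal nothing beyond the observed outcomes.

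Call a visit a *jump* if it lands on a leaf of the list whose address has not been revealed; the address $w_0=1$ is known from the start. Before the first jump, each visit reveals at most one new address or one empty leaf. The unrevealed addresses are therefore distributed uniformly, without replacement, over at least $Q-M$ leaves. So the probability of a jump in $M-1$ visits is at most $M^2/(Q-M)\le1/6$. Without a jump, reaching leaf $w_{M-1}$ takes $M$ visits. The expected regret is thus at least

$$\big(1-\tfrac16-\tfrac1{20}\big)(h-\ell-2\eta)>\tfrac12(h-\ell)=:\epsilon_0.$$

Hence $N(\mathcal T\times\mathcal R,\epsilon_0)\ge M-1\ge\frac13 2^{T/2}-2$. ∎

Every finite class falls under Theorem 2(a), so for finite classes the question is the size of the constant. The peak number, which entered Theorem 1 through its logarithm, now enters linearly.

**Theorem 3.** *Let $\mathcal R$ be finite. For every $\mathcal T$, $\delta\ge0$ and $\epsilon\le1/2$, and a universal constant $C$,*

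$$N(\mathcal T\times\mathcal R,\delta+\epsilon)\le C\,\mathrm{pk}_{\epsilon/10}\ \epsilon^{-3}\ln^2(|\mathcal R|/\epsilon)\ \big(n_{\mathcal T}(\delta)+1\big).$$

*Conversely, suppose $\epsilon\le1/10$ and $2^T\ge\mathrm{pk}_{10\epsilon}$. There are $\mathcal R'\subset\mathcal R$ and $\mathcal T$ of horizon $T$ such that each task in $\mathcal R'$ is solved exactly with no experience, while $N(\mathcal T\times\mathcal R',\epsilon)\ge\mathrm{pk}_{10\epsilon}/2-1$.*

*Proof.* Put $\alpha=\epsilon/10$ and $b=4\lceil1/\alpha\rceil\mathrm{pk}_\alpha$. Start with $W=\mathcal R$. In each round, while $W$ is nonempty, draw $R_1,\dots,R_b$ independently and uniformly from $W$. Practise them and store all the results. Write $v_i=\hat\mu_i(R_i)$ and $U(R)=\max_{i\le b}\hat\mu_i(R)$. Remove $R$ from $W$ if, for every mixture $\mu$, some $i$ satisfies

$$\mu(R)\le\mu(R_i)+\alpha\qquad\text{and}\qquad v_i\le U(R)+3\alpha.$$

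If the practices succeed, taking $\mu$ optimal for $R$ gives $V(R)\le v_i+\delta+3\alpha\le U(R)+\delta+6\alpha$. So the library contains a policy of regret at most $\delta+7\alpha$ for every removed reward.

To see how fast $W$ shrinks, imagine one more independent draw and practice, with index $0$. Group the indices $0,\dots,b$ by the interval containing $v_i$, using the intervals of Theorem 2(a). Define two kinds of index:

- $i$ is *exposed* if some mixture $\mu$ has $\mu(R_i)\ge\mu(R_j)+\alpha$ for all other $j$ in its group.
- $i$ is *unserved* if $\hat\mu_j(R_i)\le v_i-2\alpha$ for all other $j$ in its group.

The exposed members of a group form an $\alpha$-peak family. So do the unserved members, because $v_i-2\alpha\le\hat\mu_j(R_j)-\alpha$. Hence at most $b/2$ indices are exposed or unserved. By exchangeability, index $0$ is neither with probability at least $1/2$, and in that case $R_0$ meets the removal condition.

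Each round thus at least halves $|W|$ in expectation. After $\lceil\log_2(|\mathcal R|/\alpha)\rceil$ rounds, $W$ is empty with probability at least $1-\alpha$. By Hoeffding's inequality and a union bound, $m=O(\alpha^{-2}\ln(|\mathcal R|/\alpha))$ makes all practices succeed with probability at least $1-\alpha$. Select from the library as in Theorem 2(a). The expected regret is at most $\delta+10\alpha$, at the stated cost.

For the converse, put $\alpha=10\epsilon$ and let $\mathcal R'=\{R_1,\dots,R_n\}$ be a largest $\alpha$-peak family. In the menu $\tau_i$, attach $\nu_i$ from (2) to leaf $i$, and $\langle(1-\alpha)/2\rangle$ to all other leaves. For the task $R_j$, leaf $j$ is optimal in every $\tau_i$. Under $(\tau_i,R_i)$, all leaves other than $i$ look alike. For uniform $i$, an agent with $N$ episodes therefore selects leaf $i$ with probability at most $(N+1)/n$. If $N+1\le n/2$, its expected regret is at least $\alpha/4>\epsilon$. ∎

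The following examples show that the cases of the classification all occur for simple classes.

**Example 1.** Let $X$ be infinite. The indicators of single points describe one unknown goal. They have VC dimension $1$ and infinite needle dimension, so they require $\Omega(2^T)$ episodes even with known dynamics. Their complements describe one unknown hazard. The maximum of two distinct complements is identically $1$ on $X$, so $\mathrm{nov}_\alpha=2$ and Theorem 2(a) applies. Both classes have infinite eluder dimension and infinite star number.

**Example 2.** Let $\mathcal R$ consist of the thresholds $1\{x\ge t\}$ on $[0,1]$. Any two are pointwise comparable, so $\mathrm{rev}_\alpha=1$. With known dynamics, a bounded number of episodes suffices. Decreasing values of $t$ give arbitrarily long novel sequences, so Theorem 2(b) applies. For this one-parameter class, knowledge of the dynamics can reduce the cost from $2^{\Omega(T)}$ to $O(1)$, although every single task is easy without that knowledge. This is an RL counterpart of the separation between supervised and semi-supervised learning in Fraser (2016).

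**Example 3.** Let $\mathcal R$ consist of all nondecreasing functions on $[0,1]$, a standard class with finite $\mathrm{fat}$. In a needle family sorted by $x_j$, we have

$$c_{j+1}\ge R_j(x_{j+1})-\alpha/4\ge c_j+3\alpha/4,$$

so $\mathrm{ndl}$ is finite. The functions $\frac12 1\{x\ge\frac12-t\}+\frac12 1\{x\ge\frac12+t\}$, for increasing $t\in(0,\frac12)$, are reversibly $\frac12$-novel. The cost with known dynamics is therefore $\Theta(T)$.

**Example 4.** Let $R_\theta(x)=(1+\theta\cdot x)/2$ for unit vectors in $\mathbb R^d$. This class is totally bounded in the supremum norm, so $\mathrm{nov}$ is finite. There are $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$, and they give a $\frac14$-peak family. By Theorem 3, a finite set of linear tasks can cost $2^{\Omega(d)}$ episodes jointly while each costs nothing alone.

## 3 CONCLUSION

We have classified all bounded reward classes by the experience they require under arbitrary dynamics. Shattering marks only the first of four boundaries. With known dynamics, needles decide whether the cost is exponential in the horizon, and reversible novelty decides whether it depends on the horizon at all. With unknown dynamics, novelty decides whether a bounded number of practice tasks always prepares an agent for every task.

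The results concern experience only, and we make no claim that the agents are computationally efficient. For real-valued classes, the constants in Theorem 1 involve fat shattering at scales finer than the target accuracy, so the polynomial equivalence is proved only for binary classes. It remains to find a version of Theorem 3 for infinite classes, and to treat lifelong agents whose dynamics also change between tasks.
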